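# Tight Tradeoffs for Arithmetic Sketching of Sparse Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arithmetic sketch tests a vector by making $\ell$ random linear queries and checking that the answers satisfy polynomial equations of degree at most $d$. Boneh, Boyle, Corrigan-Gibbs, Gilboa, and Ishai (CRYPTO 2023) asked for the optimal tradeoff between $\ell$, $d$, and the soundness error. We determine it for vectors of Hamming weight at most $w$, in their basic model with perfect completeness. For every fixed $w$ and all sufficiently long inputs, we prove:

- If $w<\ell\le 2w$, the optimal error is $\Theta(d^{-(\ell-w)/w})$, provided that the characteristic is large in terms of $w$ and $d$.
- If $\ell>2w$ and $d>w$ are fixed, the optimal error is $(1+o(1))|\mathbb F|^{2w-\ell}$ in every characteristic, provided that the input length is at most $|\mathbb F|$.

The main ingredient is a container theorem for linear subspaces of complex varieties. Suppose that $Z\subseteq\mathbb C^\ell$ is defined in degree $d$ and contains the span of $w$ independent vectors. Then some $j$ of these vectors determine a list of $O(d^{\ell-w-j})$ subspaces of $Z$, one of which contains all $w$. The variety may be singular, reducible, and of any codimension.

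## 1 Introduction

Servers that compute on secret-shared data often need to know that a client's vector is sparse. For example:

- In anonymous broadcast [1], a client may write to only one position of a shared table.
- In private aggregation, a client may contribute to at most $w$ cells of a histogram.

Boneh et al. [4] abstracted a family of lightweight solutions as *arithmetic sketching*. The servers apply a short random linear map to their shares. They then securely evaluate an arithmetic circuit on the result and accept if it outputs zero.

**The tradeoff question.** The number $\ell$ of linear queries governs the servers' local work. The degree $d$ of the circuit governs the rounds or the collusion threshold of the secure evaluation. The first open question of [4] asks for the best soundness error attainable with given $\ell$ and $d$.

For weight at most one, that work shows that three queries are needed for vanishing error, and it finds the three-query error up to a constant factor. For weight at most $w$, it gives a sketch with $2w+1$ queries but no matching lower bound.

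**Why degree is difficult.** Fix the sketching matrix. By completeness, the decision polynomials vanish on the span of every $w$ columns. A lower bound must show that they also vanish on the spans of many sets of $w+1$ columns.

When $w=1$, this is a question about points in projective space. When $w=2$ and $\ell=4$, it concerns lines on a surface, where the classical theory of ruled surfaces applies. The general case needs a substitute for that theory in all dimensions, with the correct dependence on $d$. We supply one.

### 1.1 Our contributions

**The optimal tradeoff.** Table 1 summarizes our main theorem. There is a sharp transition between $2w$ and $2w+1$ queries. Below it, the error is determined by the degree and does not tend to zero as the field grows. Above it, each additional query divides the error by $|\mathbb F|$, and no fixed degree does asymptotically better than $w+1$.

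**Table 1.** Optimal soundness error for weight at most $w$, with perfect completeness and sufficiently large input length $n$. Here $q=|\mathbb F|>d$.

| Parameters | Bounds in [4] | This paper | Conditions |
|---|---|---|---|
| $\ell\le w$ or $d\le w$ | | $1$ | |
| $w<\ell\le2w$ | $\ge 1/(d+1)$ for $w=1$ | $\Theta(d^{-(\ell-w)/w})$ | $w$ fixed; characteristic large in terms of $w,d$ |
| $\ell>2w$, $d>w$ | $\ge q^{2-\ell}/(d+1)$ for $w=1$; $O(1/q)$ for $w=1,\ell=3$; $O(w^2n/q)$ for $\ell=2w+1$ | $(1+O(q^{-1/2}))\,q^{2w-\ell}$ | $w,\ell,d$ fixed; $n\le q$ |

These results concern the basic model of [4], in which acceptance means that the circuit outputs zero. They do not cover its refined model, which passes the output to a non-arithmetic public predicate.

**Containers for subspaces.** In Section 5 we prove the geometric theorem behind the middle row. A variety may contain infinitely many $w$-dimensional subspaces, and many of them may pass through one singular point. We show that *every* basis of such a subspace has a subset, its *fingerprint*, that confines the subspace to a short list of linear containers inside the variety. Each vector in the fingerprint saves a factor $d$ in the length of the list.

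One consequence is a sharp interpolation bound. Let $w<\ell\le2w$, and take any $m$ vectors in linearly general position in $\mathbb C^\ell$. The least degree of a hypersurface containing the span of every $w$ of them is $\Theta(m^{w/(\ell-w)})$ (Corollary 17). Thus no placement of the vectors beats parameter counting by more than a constant factor.

### 1.2 Related work

Sketches for weight one originate with Boyle, Gilboa, and Ishai [5]. The weight-$w$ sketch of [4] uses the Hankel test of Ben-Or and Tiwari [3] and of Grigorescu, Jung, and Rubinfeld [8]. Our sketch for $\ell>2w$ is a rectangular version of that test with random column scalings. Its analysis follows the method that McEliece and Swanson [15] used for Reed–Solomon decoding errors. The matching lower bound uses Palatini's lemma on secant varieties, in the characteristic-free form found in Ådlandsvik [2].

The container theorem is closest in spirit to the Cayley–Salmon theorem, as used by Guth and Katz [9]. The principle that tangency conditions spread from many special subvarieties to a whole variety comes from that line of work. Guth and Zahl [10] develop it for curves in three-space, and Sharir and Solomon [16] for lines in four-space. Landsberg [12] bounds the number of lines through a *general* point of a variety. Our application requires bounds at prescribed points, which may be singular.

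To control the degrees of auxiliary equations we use the estimates of Chardin [6] and of Chardin and Philippon [7]. Walsh [17] develops related tools for incidence geometry. The words "container" and "fingerprint" are borrowed from the hypergraph container method, which we do not otherwise use.

**Notation.** We write $q=|\mathbb F|$, and $\overline{\mathbb F}$ for the algebraic closure. For a tuple of vectors $v=(v_1,\dots,v_w)$, we write $\langle v\rangle$ for its span, $v_J$ for the subtuple indexed by $J\subseteq[w]$, and $t\cdot v$ for $\sum_i t_iv_i$. "General" means outside a proper Zariski-closed subset. The degree of a closed set is the sum of the degrees of its irreducible components.

## 2 Definitions and Main Theorem

**Definition 1 (Sketching scheme).** An $(\ell,d)$-*scheme for weight at most $w$* is a distribution over pairs $(Q,D)$. Here $Q\in\mathbb F^{\ell\times n}$, and $D$ is a list of polynomials over $\mathbb F$ in $\ell$ variables, each of degree at most $d$. The scheme accepts $x\in\mathbb F^n$ if $D(Qx)=0$. It must be:

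- **Complete:** every $x$ of weight at most $w$ is accepted with probability one.
- **Sound** with error $\epsilon$: every other $x$ is accepted with probability at most $\epsilon$.

We write $\epsilon^*$ for the infimum of the attainable errors.

The basic model of [4] requires a single circuit $D$, with integer constants, that is independent of $\mathbb F$ and $n$. Our constructions meet that requirement. Our lower bounds hold for all of Definition 1.

**Theorem 2 (Main theorem).** *Let $w,\ell,d\ge1$, $n>w$, and $q>d$.*

1. *If $\ell\le w$ or $d\le w$, then $\epsilon^*=1$.*
2. *Suppose that $w<\ell\le2w$. There are $c,C>0$ depending only on $w$, and $p_0$ depending only on $w,d$, such that*
$$c\,d^{-(\ell-w)/w}\le\epsilon^*\le C\,d^{-(\ell-w)/w}$$
*whenever $\operatorname{char}\mathbb F\ge p_0$ and $n\ge Cd^{(\ell-w)/w}$.*
3. *Suppose that $\ell>2w$ and $d>w$. There is $n_0$ such that, in every characteristic,*
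$$\epsilon^*=\bigl(1+O(q^{-1/2})\bigr)\,q^{2w-\ell}$$
*whenever $n_0\le n\le q$. Both $n_0$ and the implied constant depend only on $w,\ell,d$.*

For an outcome $(Q,D)$, let $Z\subseteq\overline{\mathbb F}^{\,\ell}$ be the zero set of $D$. Since $q>d$, completeness gives
$$Z\text{ contains the }\overline{\mathbb F}\text{-span of every }w\text{ columns of }Q.\tag{1}$$

Part 1 is immediate. If $\ell\le w$, every $Qx$ is a combination of at most $w$ columns. If $d\le w$, every monomial of $D(Qx)$ involves at most $w$ variables, so (1) forces its coefficient to vanish. Part 2 follows from Theorems 8 and 16, and Part 3 from Theorems 5 and 9.

We use the following standard results.

**Fact 3.**

- *(Bézout inequality [11].) Closed subsets of affine space satisfy $\deg(X\cap Y)\le\deg X\deg Y$. Intersecting $X$ with any number of hypersurfaces of degree at most $C$ gives degree at most $C^{\dim X}\deg X$. The same bound holds for the closure of the image of $X$ under a polynomial map of degree at most $C$.*
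- *(Lang–Weil [13].) An absolutely irreducible $r$-dimensional subvariety of $\overline{\mathbb F}^{\,\ell}$ defined over $\mathbb F$ has $(1+O(q^{-1/2}))q^r$ points over $\mathbb F$. The implied constant depends only on $\ell$ and its degree.*

## 3 Sketching for Weight at Most $w$

### 3.1 More than $2w$ queries

**Construction 4.** The parameters are $\ell>2w$ and distinct elements $\alpha_1,\dots,\alpha_n\in\mathbb F$.

- $S()\to Q$. Sample independent uniform $c_1,\dots,c_n\in\mathbb F^*$. Column $a$ of $Q$ is $c_a(1,\alpha_a,\dots,\alpha_a^{\ell-1})$.
- $D(y_0,\dots,y_{\ell-1})$. Output all maximal minors of the matrix $H=(y_{i+k})$, where $0\le i<\ell-w$ and $0\le k\le w$.

**Theorem 5.** *Construction 4 is an $(\ell,w+1)$-scheme with error at most $(q/(q-1))^{\ell-w+1}q^{2w-\ell}$.*

*Proof.* The scheme accepts $x$ exactly when $H$ has a nonzero kernel vector. Equivalently, some nonzero polynomial $P$ of degree at most $w$ satisfies
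$$\sum_a c_ax_aP(\alpha_a)\alpha_a^i=0\qquad(0\le i<\ell-w).\tag{2}$$

For completeness, choose $P$ to vanish at $\alpha_a$ whenever $x_a\ne0$.

For soundness, fix $x$ of weight greater than $w$, and fix $P$. The set of $a$ with $x_aP(\alpha_a)\ne0$ is nonempty. If it has at most $\ell-w$ elements, independence of Vandermonde columns rules out (2). Otherwise, fix the $c_a$ outside some $\ell-w$ of these positions. At most one choice of the remaining $c_a$ satisfies (2), so (2) has probability at most $(q-1)^{w-\ell}$. There are fewer than $q^{w+1}/(q-1)$ choices of $P$ up to scaling. □

### 3.2 At most $2w$ queries

**Lemma 6.** *Suppose that $m\ge\ell>w$ and $\binom mw\binom{d+w}{w}<\binom{d+\ell}{\ell}$. There are vectors $u_1,\dots,u_m\in\mathbb Z^\ell$ and integer polynomials $f_I$ of degree at most $d$, one for each $(w+1)$-set $I\subseteq[m]$, with the following property. Each $f_I$ vanishes on the span of every $w$ of the vectors, but not on the span of $\{u_b:b\in I\}$.*

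*Proof.* First let the coordinates of the $u_b$ be independent indeterminates over $\mathbb Q$. By counting coefficients, some nonzero polynomial of degree at most $d$ vanishes on all spans of $w$ vectors. Choose such an $f$ of least degree.

Suppose that $f$ vanished on all spans of $w+1$ vectors. Its derivative in each direction $u_b$ would then vanish on all spans of $w$ vectors. The $u_b$ span the whole space, so one of these derivatives is nonzero. This contradicts minimality.

Thus $f$ works for some $I$. Permuting the indeterminates gives a polynomial for every $I$. Clear denominators, and specialize the indeterminates to integers that keep one coefficient of each $f_I(\sum_{b\in I}z_bu_b)$ nonzero. □

**Construction 7.** The parameters are the vectors and polynomials of Lemma 6.

- $S()\to Q$. For each $a\in[n]$, independently sample uniform $h(a)\in[m]$ and $c_a\in\mathbb F$. Column $a$ is $c_au_{h(a)}$.
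- $D(y)$. Output all the values $f_I(y)$.

**Theorem 8.** *If $w<\ell\le2w$ and the characteristic is large in terms of $w,d$, then $\epsilon^*=O_w(d^{-(\ell-w)/w})$ for every $n$.*

*Proof.* Take $m=\lfloor c\,d^{(\ell-w)/w}\rfloor$, with $c=c(w)$ small enough for the inequality in Lemma 6. If $m<\ell$, the claimed bound is trivial. Otherwise use Construction 7. The conclusions of Lemma 6 survive reduction modulo every sufficiently large prime, and they give completeness.

If $x$ has weight greater than $w$, its support meets at least $w+1$ buckets of $h$, except with probability at most $\binom{w+1}2/m$. In that case $Qx=\sum_bz_bu_b$, where $b$ ranges over the buckets met and the $z_b$ are independent and uniform. Some $f_I(Qx)$ is a nonzero polynomial in the $z_b$. It vanishes with probability at most $d/q$, which is at most $1/m$ in large characteristic. □

## 4 Lower Bound on Sketch Size

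This section locates the transition, and finds the error above it, in every characteristic.

**Theorem 9.** *For all $w,\ell,d$ there are $n_0$ and $c>0$ such that the following holds when $n\ge n_0$ and $q>d$. If $\ell\le2w$, then $\epsilon^*\ge c$. If $\ell>2w$, then $\epsilon^*\ge(1-O(q^{-1/2}))q^{2w-\ell}$.*

*Proof.* Constants in this proof depend on $w,\ell,d$. By restricting the input, we may assume that $n=n_0>\ell$. Fix an outcome $(Q,D)$ of a scheme with error $\epsilon$.

*A variety containing many columns.* Start with $X=\overline{\mathbb F}^{\,\ell}$ and repeat the following while possible.

- If a polynomial of degree at most $d$ vanishes on all columns in $X$, but not on $X$, intersect $X$ with its zero set.
- Otherwise, if $X$ differs from its Frobenius image, intersect the two.

After each intersection, keep an irreducible component containing the most columns, counted with multiplicity. The dimension falls at each step. By Bézout, the final $X$ has bounded degree and contains at least a constant fraction $\gamma>0$ of the columns. It is defined over $\mathbb F$ and lies in the span of the columns.

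Let $\Sigma_j$ be the closure of the union of the spans of $j$ points of $X$, with $\Sigma_0=\{0\}$. Each $\Sigma_j$ is irreducible, is defined over $\mathbb F$, and has bounded degree. The polynomials $D(t\cdot v)$ have degree at most $d$ in each $v_i$. So we can extend (1) from columns in $X$ to all points of $X$, one argument at a time. This gives $\Sigma_w\subseteq Z$.

*Palatini's argument.* Suppose that $\dim\Sigma_w<2w$. Then $\dim\Sigma_j\le\dim\Sigma_{j-1}+1$ for some $1\le j\le w$. For each $u\in X$, the closure of $\Sigma_{j-1}+\overline{\mathbb F}u$ is irreducible, so it equals $\Sigma_{j-1}$ or $\Sigma_j$. Hence one of these two varieties is invariant under translation by $\overline{\mathbb F}u$.

Each invariance condition is closed in $u$, and $X$ is irreducible. So the same variety is invariant for all $u\in X$. Therefore $\Sigma_w$ contains the span of $X$.

*Two attacks.* Call the outcome *flat* if $Z$ contains the span of $X$. The first attack submits the indicator of a uniform $(w+1)$-set. A flat outcome accepts it with probability at least
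$$\gamma^{w+1}-\tbinom{w+1}2/n_0\ \ge\ c:=\gamma^{w+1}/2,$$
once $n_0$ is large. Thus flat outcomes have probability at most $\epsilon/c$. If $\ell\le2w$, every outcome is flat, because $\dim\Sigma_w\ge2w$ would make $Z$ the whole space. This proves the first claim.

The second attack submits a uniform $x\in\mathbb F^n$. If the outcome is not flat, then $\dim\Sigma_w\ge2w$. By Lang–Weil, $\Sigma_w$ has at least $(1-O(q^{-1/2}))q^{2w}$ points over $\mathbb F$. Each lies in the image of $Q$, so it equals $Qx$ with probability at least $q^{-\ell}$. The vector $x$ has weight at most $w$ with probability $O(q^{w-n_0})$. Hence
$$\epsilon\ge(1-\epsilon/c)\bigl(1-O(q^{-1/2})\bigr)q^{2w-\ell}-O(q^{2w-\ell-1}).$$
The second claim follows if $\epsilon\le1/q$, and is immediate otherwise. □

The constant $c$ in this proof falls too quickly with $d$ to match Theorem 8. The sharp bound needs a different argument.

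## 5 Containers for Subspaces of a Variety

In this section we work over $\mathbb C$, and implied constants depend only on $w$ and $\ell$. Let $Z\subseteq\mathbb C^\ell$ be the common zero set of polynomials of degree at most $d$, where $d\ge1$. A *frame* is a linearly independent tuple $v=(v_1,\dots,v_w)$ with $\langle v\rangle\subseteq Z$.

**Theorem 10 (Containers).** *There are finite lists $\mathcal E_J(b)$ of linear subspaces contained in $Z$, indexed by $J\subseteq[w]$ and $b\in(\mathbb C^\ell)^J$, such that:*

1. *For every frame $v$, there are $J$ and $E\in\mathcal E_J(v_J)$ with $\langle v\rangle\subseteq E$.*
2. *For all $J$ and $b$, we have $\sum_{E\in\mathcal E_J(b)}d^{\dim E}=O(d^{\ell-|J|})$.*
3. *Every $E\in\mathcal E_J(b)$ satisfies $w\le\dim E\le\dim Z-|J|$.*

The proof has three steps. We cover the frames by smooth families of small total volume (Section 5.1). In each family we find a set $J$ such that fixing $v_J$ makes the spans sweep out linear spaces (Section 5.2). We then charge each such space $E$ a volume of $d^{\dim E+|J|}$ (Section 5.3).

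### 5.1 Regular families

Let $\mathbb A=\mathbb C^\ell\times(\mathbb C^\ell)^w$, with points $(y,v)$. Give each coordinate of $y$ weight $1$ and each coordinate of $v$ weight $d$. For a positive integer $C$, a polynomial has *level* $C$ if its weighted degree is at most $Cd$.

Embed $\mathbb A$ in a larger affine space using the coordinates of $v$ and all monomials in $y$ of degree at most $d$. The *volume* $\operatorname{vol}(W)$ of a closed set $W\subseteq\mathbb A$ is its degree in this embedding. Thus $\operatorname{vol}(\mathbb A)=d^\ell$. A level-$C$ polynomial has degree at most $C$ in the new coordinates. In particular, a system of level-one equations has at most $\operatorname{vol}(W)$ isolated solutions on $W$.

Let $\mathcal V$ be a smooth, irreducible, locally closed set of frames. Put
$$\widehat{\mathcal V}=\{(y,v):v\in\mathcal V,\ y\in\langle v\rangle\},$$
and let $\operatorname{vol}(\mathcal V)$ be the volume of the closure of $\widehat{\mathcal V}$.

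Write $T_v\subseteq(\mathbb C^\ell)^w$ for the tangent space of $\mathcal V$ at $v$. For $J\subseteq[w]$ and $t\in\mathbb C^w$, define
$$K_J=\{\xi\in T_v:\xi_J=0\},\qquad S_J(t)=\langle v\rangle+t\cdot K_J.$$
The space $S_J(t)$ consists of the first-order motions of the point $t\cdot v$ when $v_J$ is held fixed. Set
$$e_J=\max_t\dim S_J(t),\qquad f_J=\max_{t,u}\dim\bigl(S_J(t)+u\cdot T_v\bigr),$$
where $u\in\mathbb C^w$ is supported on $J$. General arguments attain both maxima.

**Definition 11 (Regular family).** The family $\mathcal V$ is *regular* if, for every $J$, the numbers $\dim K_J$, $e_J$, and $f_J$ do not depend on $v\in\mathcal V$.

**Lemma 12.** *The frames are covered by finitely many regular families of total volume $O(d^\ell)$.*

*Proof idea.* On each candidate variety, we find a polynomial of bounded level that vanishes along all frames at which regularity fails. We intersect with its zero set and repeat. Each round lowers the dimension and multiplies the total volume by a constant. Appendix A gives the full proof. □

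### 5.2 Choosing the fingerprint

Fix a regular family $\mathcal V$. Each projection $\pi_J:v\mapsto v_J$ has constant rank. Its fibers are therefore smooth, with tangent spaces $K_J$. By the constant rank theorem, the space $\pi_J(T_v)$ is locally constant along each fiber.

Call $J$ *admissible* if $f_J\ge e_J+|J|$. The empty set is admissible. From now on, let $J$ be an inclusion-maximal admissible set.

**Lemma 13.** *For every connected component $F$ of a fiber of $\pi_J$, there is a subspace $E\subseteq Z$ of dimension $e_J$ such that $\sigma(t,v)=t\cdot v$ maps $\mathbb C^w\times F$ dominantly to $E$.*

*Proof.* The differential of $\sigma$ at $(t,v)$ is
$$\Phi_t(s,\xi)=s\cdot v+t\cdot\xi,\qquad(s,\xi)\in\mathbb C^w\times K_J,$$
and its image is $S_J(t)$. We show that, for general $t$, this image depends on neither $t$ nor $v$. It suffices to work near an arbitrary point of $F$.

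*Step 1: A consequence of maximality.* For $u$ supported on $J$, the space $u\cdot T_v$ is constant on $F$. By admissibility, we can fix such a $u$ and a subspace $N\subseteq u\cdot T_v$ of dimension $|J|$ with $N\cap S_J(t)=0$. This holds for general $t$ at every $v$ in a small neighborhood. We claim that, at each such $v$ and for general $t$,
$$\xi_a\in S_{J\cup\{a\}}(t)+N\qquad\text{for all }a\in[w]\text{ and }\xi\in K_J.\tag{3}$$

This is trivial for $a\in J$. Suppose that it fails for some $a\notin J$ and some $\xi$. Let $u'$ be $u$ with a small $\tau\neq0$ in position $a$. The space $u'\cdot T_v$ contains $u'\cdot\xi=\tau\xi_a$. It also contains $|J|$ vectors that tend to a basis of $N$ as $\tau\to0$. For small $\tau$, these vectors and $\xi_a$ are independent modulo $S_{J\cup\{a\}}(t)$. Then $J\cup\{a\}$ is admissible, a contradiction.

*Step 2: A criterion for polynomiality.* Fix $v$, and use a bar for reduction modulo $N$. Let $U$ be the span of all $\bar v_a$ and all $\bar\xi_a$ with $\xi\in K_J$. By (3), for general $t$, reduction is an isomorphism $S_J(t)\to U$. So $\bar\Phi_t$ maps onto $U$ and has the same kernel as $\Phi_t$.

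Let $\eta(t)$ be a linear map on $U$ that depends rationally on $t$. Suppose that
$$\eta(t)\,\bar\Phi_t=\Psi_t,\tag{4}$$
where either $\Psi_t=\Phi_t$ or $\Psi_t$ is independent of $t$. We claim that $\eta$ is a polynomial in $t$.

Write $\partial_a=\partial/\partial t_a$. Differentiating (4) gives
$$(\partial_a\eta)\,\bar\Phi_t(s,\xi)+\eta\,\bar\xi_a=(\partial_a\Psi_t)(s,\xi),$$
where the right side is $\xi_a$ or $0$. Taking $\xi\in K_{J\cup\{a\}}$ shows that $\partial_a\eta$ vanishes on the reduction of $S_{J\cup\{a\}}(t)$. By (3), it vanishes on $\bar\xi_a$ for every $\xi\in K_J$. A second differentiation gives
$$(\partial_a^2\eta)\,\bar\Phi_t(s,\xi)=-2(\partial_a\eta)\,\bar\xi_a=0.$$
Since $\bar\Phi_t$ is onto, $\partial_a^2\eta=0$. This holds for every $a$, so $\eta$ is a polynomial.

*Step 3: Independence of $t$.* The inverse $\eta(t):U\to S_J(t)\subseteq\mathbb C^\ell$ of reduction satisfies (4) with $\Psi_t=\Phi_t$. It is unchanged when $t$ is scaled, and it is a polynomial, so it is constant. Hence $S_J(t)$ equals one space $E(v)$ for general $t$. By continuity, $S_J(t)\subseteq E(v)$ for all $t$, with equality whenever $\dim S_J(t)=e_J$. In particular, $E(v)$ is analytic in $v\in F$.

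*Step 4: Independence of $v$.* For general $t$, the map $\sigma$ has constant rank near $(t,v)$. Its local image is a manifold whose tangent space at $\sigma(t',v')$ is $E(v')$. So $E$ is constant along the local fibers of $\sigma$.

Let $\theta$ be the differential at $v$ of a local Grassmannian coordinate of $E$. View $\theta$ as a functional of $(s,\xi)$ that ignores $s$. It vanishes on $\ker\Phi_t$, so $\theta=\eta(t)\bar\Phi_t$ for a unique rational $\eta$. By Step 2, $\eta$ is a polynomial. But $\Phi_{ct}(cs,\xi)=c\,\Phi_t(s,\xi)$ implies $\eta(ct)=c^{-1}\eta(t)$. Thus $\eta=0$ and $\theta=0$.

It follows that $E$ is constant on $F$. The map $\sigma$ takes values in $E$ and has generic rank $\dim E$, so it is dominant. Its values also lie in the closed set $Z$, so $E\subseteq Z$. □

### 5.3 Counting the containers

**Lemma 14.** *Put $e=e_J$ and $j=|J|$. Every fiber of $\pi_J$ has at most $\operatorname{vol}(\mathcal V)/d^{e+j}$ connected components. Moreover, $e+j\le\dim Z$.*

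*Proof.* Let $F_1,\dots,F_R$ be the components of a nonempty fiber $v_J=b$. They have a common dimension $\varphi$. Let $E_\alpha$ be the space that Lemma 13 assigns to $F_\alpha$. Let $B_\alpha=\pi_J(T_v)$ for $v\in F_\alpha$; these spaces have a common dimension $\beta$. Then $\dim\widehat{\mathcal V}=w+\beta+\varphi$.

We construct a square system of affine equations on $\widehat{\mathcal V}$ with at least $R$ nondegenerate solutions, in which $e+j$ equations involve only $y$.

By admissibility, a general $u$ supported on $J$ satisfies $\dim(E_\alpha+u\cdot B_\alpha)\ge e+j$ for all $\alpha$. In particular $\beta\ge j$. Also $w+\varphi\ge e$, by Lemma 13. Choose general linear maps
$$\lambda:\mathbb C^\ell\to\mathbb C^{e+j},\qquad\mu:(\mathbb C^\ell)^J\to\mathbb C^{\beta-j},\qquad\nu:(\mathbb C^\ell)^w\to\mathbb C^{w+\varphi-e},$$
and general vectors $a,a'$. For small $\tau\ne0$, consider the system
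$$\lambda(y)=\lambda(u\cdot b)+\tau a,\qquad\mu(v_J)=\mu(b),\qquad\nu(v)=a'.\tag{5}$$

Near any point of $F_\alpha$, the constant rank theorem gives a parametrization $v(p,z)$ of $\mathcal V$ by $p\in B_\alpha$ and $z\in F_\alpha$. It satisfies $v(0,z)=z$ and $v_J(p,z)=b+p+O(|p|^2)$. Substitute
$$v=v(\tau p,z),\qquad y=(u+\tau s)\cdot v.$$
For $\tau\ne0$, the variables $(s,p,z)$ are local coordinates on $\widehat{\mathcal V}$. After we cancel constant terms and divide the first two groups of equations by $\tau$, system (5) extends analytically to $\tau=0$. There it reads
$$\lambda(u\cdot p+s\cdot z)=a,\qquad\mu(p)=0,\qquad\nu(z)=a'.\tag{6}$$

The space $B'_\alpha=B_\alpha\cap\ker\mu$ is a general $j$-dimensional subspace of $B_\alpha$. Therefore $(p,x)\mapsto\lambda(u\cdot p+x)$ is an isomorphism from $B'_\alpha\times E_\alpha$ to $\mathbb C^{e+j}$. The first two groups in (6) thus determine $p$, and prescribe $s\cdot z$ to be a general point of $E_\alpha$.

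The corresponding fiber of $\sigma:\mathbb C^w\times F_\alpha\to E_\alpha$ is nonempty, of dimension $w+\varphi-e$, and $\sigma$ is a submersion along it. Projection to $z$ embeds this fiber, because $z$ is an independent tuple. By Bertini's theorem, the general affine space $\nu(z)=a'$ meets it transversally in at least one point.

So (6) has a nondegenerate solution for each $\alpha$. By the implicit function theorem, these solutions persist for small $\tau$. They give $R$ distinct nondegenerate solutions of (5), because their $v$-coordinates converge to points of different components.

Now replace each of the $e+j$ equations in $y$ by a product of $d$ distinct, nearby, parallel affine equations. Each solution splits into $d^{e+j}$ isolated solutions, and all equations still have level one. Hence $Rd^{e+j}\le\operatorname{vol}(\mathcal V)$.

Finally, nondegeneracy shows that the projection $\widehat{\mathcal V}\to Z$ has rank at least $e+j$ at some point. Thus $e+j\le\dim Z$. □

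*Proof of Theorem 10.* Take the families of Lemma 12 and choose a maximal admissible set for each. For every family whose chosen set is $J$, put into $\mathcal E_J(b)$ the spaces that Lemma 13 assigns to the components of its fiber over $b$. Part 1 holds by construction. Summing Lemma 14 over the families gives Part 2. Each listed space contains a frame, so Lemma 14 also gives Part 3. □

## 6 Lower Bound on Decision Degree

Throughout this section $w<\ell\le2w$, and $\kappa=(\ell-w)/w$. Constants depend only on $w$.

**Lemma 15.** *Let $Z\subsetneq\mathbb C^\ell$ be defined in degree at most $d$. Let $\mathcal D$ be a finitely supported distribution on $\mathbb C^\ell$. Suppose that $w$ independent samples form a frame with probability at least $1/2$. Then, with probability at least $2^{-w-2}$, they lie in a subspace $E\subseteq Z$ with $\mathcal D(E)=\Omega(d^{-\kappa})$.*

*Proof.* Some set $J$ satisfies Part 1 of Theorem 10 with probability at least $2^{-w-1}$. Put $j=|J|$. Part 3 gives $j\le\ell-1-w<w$. By Part 2, every list $\mathcal E_J(b)$ has at most $L=O(d^{\ell-w-j})$ members.

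Call $E$ *light* if $\mathcal D(E)<\rho$, where $\rho=(2^{w+2}L)^{-1/(w-j)}$. Given $v_J$, the other $w-j$ samples all lie in one light member of $\mathcal E_J(v_J)$ with probability at most $L\rho^{w-j}=2^{-w-2}$. So, with probability at least $2^{-w-2}$, all samples lie in a member that is not light.

Since $\ell-w\le w$, we have
$$\frac{\ell-w-j}{w-j}\le\frac{\ell-w}{w}=\kappa,$$
and hence $\rho=\Omega(d^{-\kappa})$. □

**Theorem 16.** *There are $c,C>0$ such that $\epsilon^*\ge c\,d^{-\kappa}$ whenever $n\ge Cd^\kappa$ and the characteristic is large in terms of $w,d$.*

*Proof.* Put $n_0=\lceil Cd^\kappa\rceil$. We first prove the following statement over $\mathbb C$.

> If $Z$ is defined in degree at most $d$ and contains the span of every $w$ of $n_0$ given vectors, then it contains the spans of at least a $c\,d^{-\kappa}$ fraction of their $(w+1)$-subsets.

We may assume that $Z\ne\mathbb C^\ell$. Sample $w+1$ indices independently and uniformly. If the first $w$ vectors are dependent, the span of all $w+1$ is spanned by at most $w$ of them, so it lies in $Z$. If this has probability at most $1/2$, apply Lemma 15 and require the last sample to lie in $E$ as well.

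In either case the span lies in $Z$ with probability $\Omega(d^{-\kappa})$. An index repeats with probability at most $\binom{w+1}2/n_0$. Taking $C$ large proves the statement.

For fixed $w,\ell,d$, the statement is a first-order sentence about fields, since $\binom{\ell+d}{\ell}$ polynomials suffice to define $Z$. By the Lefschetz principle [14], a sentence true over $\mathbb C$ holds over every algebraically closed field of sufficiently large characteristic.

By (1), the statement applies to the first $n_0$ columns of every outcome $(Q,D)$. Thus the indicator of a uniform $(w+1)$-subset of $[n_0]$ is accepted with probability at least $c\,d^{-\kappa}$. The same holds for some fixed subset. □

**Corollary 17.** *Let $w<\ell\le2w$. Take $m\ge\ell$ vectors in $\mathbb C^\ell$, every $\ell$ of which are independent. The least degree of a nonzero polynomial vanishing on the span of every $w$ of them is $\Theta_w(m^{w/(\ell-w)})$.*

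*Proof.* The upper bound is the coefficient count in Lemma 6. For the lower bound we may assume that $m\ge w^2$. Then Lemma 15 applies to the uniform distribution on the vectors. A proper subspace contains fewer than $\ell$ of them, so $\ell/m=\Omega(d^{-\kappa})$. □

## 7 Open Questions

Our proof gives no explicit bound on the characteristic in Part 2 of Theorem 2. Does a bound polynomial in $d$ suffice? In small characteristic, Theorem 9 locates the transition, but the dependence on $d$ below it remains open.

Construction 4 needs $n\le|\mathbb F|$. For longer inputs its evaluation points must repeat, and we do not know the optimal error when $\ell>2w$.

Finally, our arguments use the fact that the nonzero entries of a valid input are arbitrary. For languages with restricted entries, such as bounded $L_1$ norm, the decision polynomials vanish on a sumset rather than on a union of subspaces. A sharp degree bound there seems to require a different geometric theorem.

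## A Deferred proofs from Section 5

We prove Lemma 12. A closed subset of $\mathbb A$ has *level* $C$ if level-$C$ polynomials define it. "Bounded" always means bounded independently of $d$ and $Z$. We write $V(\cdot)$ for a zero set.

**Fact 18.**

1. *(Chardin [6].) Let $Y\subseteq\mathbb C^M$ be closed and of pure dimension $r$. The restrictions to $Y$ of polynomials of degree at most $m$ form a space of dimension at most $\deg Y\cdot\binom{m+r}{r}$.*
2. *(Chardin–Philippon [7], zero-dimensional case.) Let $P\subseteq\mathbb C^M$ be a set of isolated common zeros of polynomials of degree at most $\Delta$. For each $p\in P$, some polynomial $g_p$ of degree at most $M\Delta$ equals $1$ at $p$ and $0$ on the rest of $P$.*

In Part 2, combinations of the $g_p^2$ with affine coefficients take arbitrary values and first derivatives on $P$. They have degree at most $2M\Delta+1$.

**Lemma 19 (Equations for a component).** *For every $C$ there is $C'=C'(C,w,\ell)$ with the following property. Let $W$ be an $r$-dimensional irreducible component of a level-$C$ set $X$. Let $I_W$ be the space of level-$C'$ polynomials vanishing on $W$. Then:*

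1. *The differentials of $I_W$ have rank $\operatorname{codim}W$ at a general point of $W$.*
2. *The other $r$-dimensional components of $X$ on which $I_W$ vanishes have total volume less than $\operatorname{vol}(W)$.*

*Proof.* Put $M=\dim\mathbb A$ and $m=C'd$.

*Removing the weights.* Define $\psi(y,z)=(y,v)$ by $v_k=z_k^d+\zeta_k$, where $k$ ranges over the $w\ell$ scalar coordinates of $v$. Choose the constants $\zeta_k$ so that no $v_k-\zeta_k$ vanishes identically on a component of $X$. The map $\psi$ is finite and flat, and is unramified over a general point of each component. The set $\psi^{-1}(X)$ is defined in ordinary degree $Cd$.

For an $r$-dimensional component $U$ of $X$, the set $\widetilde U=\psi^{-1}(U)$ has pure dimension $r$, and
$$d^r\deg\widetilde U=d^{w\ell}\operatorname{vol}(U).\tag{7}$$
Indeed, both sides count the solutions on $\widetilde U$ of $r$ general level-one equations. These equations pull back to a degree-$d$ linear system that has no base points, even at infinity.

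Let $\widetilde I$ be the space of polynomials of degree at most $m$ vanishing on $\widetilde W$. It is stable under multiplying the $z_k$ by $d$-th roots of unity. Decomposing it into characters shows that it is spanned by polynomials $z^\alpha(g\circ\psi)$ with $g\in I_W$.

*A dimension count.* Put $\delta=\deg\widetilde W$. Choose general linear coordinates $(x',x'')\in\mathbb C^r\times\mathbb C^{M-r}$ and a general point $x'_0$. Near $x'_0$, each $\widetilde U$ consists of $\deg\widetilde U$ disjoint analytic sections over $x'$. Their points over $x'_0$ are all distinct, and are isolated in the fiber of $\psi^{-1}(X)$.

Suppose that one of the two conclusions fails. We define a map $\mathcal R$ from polynomials to tuples of analytic germs at $x'_0$.

- If Part 1 fails, the differentials of $\widetilde I$ have rank less than $M-r$ along $\widetilde W$. On each of its $\delta$ sections, choose a nowhere-zero analytic vector field in the $x''$-directions that these differentials annihilate. Let $\mathcal R(g)$ list the value of $g$, and its derivative along this field, on each section.
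- If Part 2 fails, let $\mathcal R(g)$ list the values of $g$ on the sections of $\widetilde W$ and of the other $\widetilde U$ in question. By (7), there are at least $2\delta$ sections.

In both cases $\mathcal R$ is $\mathbb C[x']$-linear, has $k\ge2\delta$ coordinates, and vanishes on $\widetilde I$.

By Fact 18(2), there are $k$ polynomials in $x''$, of degree at most $b=2MCd+1$, whose images are independent at $x'_0$. Multiply them by all monomials in $x'$ of degree at most $m-b$. The images of these products are linearly independent over $\mathbb C$. Fact 18(1) now gives
$$2\delta\binom{m-b+r}{r}\le\delta\binom{m+r}{r}.$$
The ratio of the first binomial coefficient to the second is at least $1-rb/m$. This is a contradiction once $C'$ is large enough that $m>2Mb$. □

Let $X_0\subseteq\mathbb A$ be defined by $y\in Z$ and $\operatorname{rank}(y,v_1,\dots,v_w)\le w$. It has level $w+1$. For a frame $v$, put $L_v=\langle v\rangle\times\{v\}\subseteq X_0$.

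**Lemma 20 (Testing regularity).** *Let $W$ be an irreducible component of a set $X\subseteq X_0$ of bounded level. There is a polynomial $h_W$ of bounded level, not identically zero on $W$, such that*
$$\mathcal V_W=\{\text{frames }v:\ L_v\subseteq W\text{ and }h_W|_{L_v}\not\equiv0\}$$
*is either empty or a regular family of volume $\operatorname{vol}(W)$.*

*Proof.* If $W$ contains no $L_v$, take $h_W=1$. Otherwise the tuple $v$ is independent on a dense open subset of $W$. By Lemma 19, choose $g_1,\dots,g_c\in I_W$, where $c=\operatorname{codim}W$, with a $c\times c$ Jacobian minor $\Delta$ that is not identically zero on $W$. Wherever $\Delta\ne0$, the variety $W$ is smooth and is locally defined by the $g_k$.

Consider the vector fields $\nabla_i=\sum_a v_{i,a}\,\partial/\partial y_a$ for $i\in[w]$. Each $\nabla_ig_k$ has bounded level and vanishes on every $L_v\subseteq W$. If one of them is not identically zero on $W$, take it as $h_W$. Then $\mathcal V_W$ is empty.

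Otherwise every $\nabla_i$ is tangent to $W$ on a dense open set. So $W$ is invariant under the flows $(y,v)\mapsto(y+sv_i,v)$. Since $W\subseteq X_0$, the part of $W$ where $v$ is independent is a union $\bigcup_{v\in\mathcal V'}L_v\cong\mathbb C^w\times\mathcal V'$. Here $\mathcal V'$ is an irreducible, locally closed set of frames.

Cramer's rule gives $r=\dim W$ polynomial vector fields of bounded level that span the tangent space of $W$ wherever $\Delta\ne0$. At such a point $(y,v)$, the set $\mathcal V'$ is smooth at $v$. The $v$-parts $\xi^1,\dots,\xi^r$ of these fields span $T_v$.

The numbers $\dim K_J$, $e_J$, and $f_J$ are first-order definable from $(v,\xi^1,\dots,\xi^r)$. By quantifier elimination, they are determined by which members of a finite list of polynomials vanish there. This list depends only on $w,\ell,r$. Substituting the vector fields turns it into a list of polynomials in $(y,v)$ of bounded level.

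Let $h_W$ be the product of $\Delta$ and those members of the list that are not identically zero on $W$. Then $\mathcal V_W$ is a nonempty smooth open subset of $\mathcal V'$ on which all these numbers are constant. The closure of $\widehat{\mathcal V}_W$ is $W$. □

*Proof of Lemma 12.* We maintain a finite collection of pairs $(X,W)$, where $X\subseteq X_0$ has bounded level and $W$ is an irreducible component of $X$. A pair *serves* a frame $v$ if $L_v\subseteq W$ and no component of $X$ of larger dimension contains $L_v$.

Start with $X_0$ paired with each of its components. Every frame is served. By Bézout, these components have total volume $O(d^\ell)$.

In one round, process every pair $(X,W)$ as follows. Put $r=\dim W$, and let $W^+$ be the set of $r$-dimensional components of $X$ on which $I_W$ vanishes. This set includes $W$, and has total volume less than $2\operatorname{vol}(W)$ by Lemma 19. For each $U\in W^+$:

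- Output $\mathcal V_U$ if it is nonempty.
- Put $X'=X\cap V(I_W)\cap V(I_U)\cap V(h_U)$.
- For each component $W'$ of $U\cap V(h_U)$ that is also a component of $X'$, pass $(X',W')$ to the next round.

We claim that each frame $v$ served by $(X,W)$ is either output or served in the next round. Choose $U\in W^+$ of least volume among those containing $L_v$. If $h_U$ does not vanish on $L_v$, then $v\in\mathcal V_U$.

Otherwise $L_v\subseteq X'$. Suppose that a component of $X'$ of dimension at least $r$ contains $L_v$. Since $(X,W)$ serves $v$, it must be an $r$-dimensional component $U'$ of $X$. All of $I_W$, $I_U$, and $h_U$ vanish on $U'$. Hence $U'\in W^+$ and $U'\ne U$, and Lemma 19 gives $\operatorname{vol}(U')<\operatorname{vol}(U)$. This contradicts the choice of $U$.

So every component of $X'$ containing $L_v$ has dimension at most $r-1$. A component $W'$ of $U\cap V(h_U)$ containing $L_v$ lies in $X'$ and has dimension exactly $r-1$. It is therefore a component of $X'$, and $(X',W')$ serves $v$. This proves the claim.

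Dimensions fall in every round, so the process ends within $\dim\mathbb A+1$ rounds, having output every frame. Levels remain bounded throughout. By Bézout, each round multiplies the total volume by a bounded factor. The output families therefore have total volume $O(d^\ell)$. □
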